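# Risk-Averse Learning with Varying Risk Levels: The Minimax Regret with Reusable Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that works with a simulator or a returning population can evaluate today's cost on a random seed that it has used before. We determine the minimax dynamic regret of online Conditional Value-at-Risk (CVaR) optimization when such reuse is allowed. Let $T$ be the horizon, $V_f$ the function variation and $V_\alpha$ the risk-level variation. For bounded convex costs and one evaluation per round, the rate is

$$\sqrt{T(1+V_f)}+\min\big\{\sqrt T\,(V_fV_\alpha)^{1/4},\;T^{3/5}V_f^{2/5}\big\},$$

up to a polynomial in the dimension and $\log T$. We also obtain the sharp dependence on the smallest risk level. The upper bound uses only function values and needs no smoothness or curvature. The lower bound holds even with gradients. Without reuse, regret of order $T^{2/3}V_f^{1/3}$ is unavoidable. With reuse and a fixed cost function, the regret has order $\sqrt T$ however the risk level varies.

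**Index Terms:** Common random numbers, dynamic regret, minimax rate, risk-averse learning, zeroth-order optimization.

## I. Introduction

Risk-averse online optimization asks a learner to control the tail of a random cost while learning about that cost. CVaR is a standard objective because it preserves convexity [2]. When conditions change, performance is measured by dynamic regret, which compares each decision with the best decision for its own round.

For general convex costs with variation $V$ and independent noise, the optimal risk-neutral rate is $T^{2/3}V^{1/3}$, with gradients [3] or with function values [4]. CVaR bandits were studied in [5], and drifting distributions in [6]. Wang, Wang and Johansson [1] let the risk level vary as well. With $V_T=V_f+V_\alpha$, they obtain regret $T^{2/3}V_T^{1/3}$ from about $T^{2/3}$ gradient samples per round, and $T^{4/5}V_T^{1/5}$ from about $T^{4/5}$ function values per round. They give no lower bounds, so the true cost of each kind of variation remains undetermined there.

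Their model has more structure than their analysis uses. The variation $V_f$ compares consecutive costs *on the same seed*, and convexity holds *for each seed*. Section III-A of [1] also admits an estimator that evaluates the current cost on all earlier seeds.

Reusing samples is an established way to reduce variance. It underlies rotation sampling [7], multilevel Monte Carlo [8], stored-gradient methods [9], and the estimation of slowly changing traces and other quantities [10], [11]. We build on these ideas. The additional difficulty here is that every evaluation is a decision and incurs regret. As the optimum moves, the learner cannot afford to keep returning to the points at which it measured its seeds.

This work resolves that difficulty through convexity of each sample cost. On a set where the mean of a random convex function is nearly constant, the function is nearly affine in $L^1$. An affine model of an old seed is therefore a good control variate at *new* near-optimal points. We store such models in nested tables, indexed by a tree over time and risk level. Our contributions are: (1) a lower bound in $T$, $V_f$, $V_\alpha$ and the smallest risk level for learners with gradients, and a separate lower bound for learners that never reuse a seed (Theorem 1); (2) an algorithm that matches the first bound with one function value per round (Theorem 2).

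Section II states the problem. Section III proves the lower bounds. Section IV presents the algorithm and its analysis, and Section V concludes. The Appendix proves the lemmas.

**Notations:** $\mathbb B$ is the Euclidean unit ball, $e_i$ is a coordinate vector, and $[u]_+=\max\{u,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. For a failure probability $\gamma\in(0,1/2)$, a quantity is *polynomial* if it is bounded by a fixed polynomial in $d$ and $\log(T/\gamma)$. We write $A\preceq A'$ if $A$ is at most a polynomial multiple of $A'$.

## II. Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $\xi$ have a fixed unknown law. Round $t=1,\dots,T$, where $T\ge2$, has a measurable cost $J_t(x,\xi)$ and a risk level $\alpha_t\in[\alpha_{\min},1]$. Both sequences are fixed before play.

**Assumption 1.** For every $t$ and $\xi$, the function $J_t(\cdot,\xi)$ is convex with values in $[0,1]$.

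**Definition 1** ([1]). The sequences have variation budgets $V_f,V_\alpha\ge0$ if

$$\sum_{t=2}^T\sup_{x\in\mathcal X}\mathbb E|J_t(x,\xi)-J_{t-1}(x,\xi)|\le V_f,\qquad \sum_{t=2}^T|\alpha_t-\alpha_{t-1}|\le V_\alpha .$$

### A. CVaR

By [2], the CVaR of $J_t(x,\xi)$ at level $\alpha_t$ is

$$C_t(x)=\min_{\nu\in[0,1]}\Big\{\nu+\frac1{\alpha_t}\mathbb E[J_t(x,\xi)-\nu]_+\Big\}.\tag{1}$$

The dynamic regret is $\mathrm{DR}(T)=\sum_t\big(C_t(x_t)-\inf_{\mathcal X}C_t\big)$.

### B. Reusable seeds

Let $\xi^1,\xi^2,\dots$ be independent, unobserved copies of $\xi$. In round $t$ the learner sees $\alpha_t$, then chooses a decision $x_t$ and a label $i_t$. A *zeroth-order* learner observes only the number $J_t(x_t,\xi^{i_t})$. A *first-order* learner also observes a subgradient. Labels may be repeated. The learner knows $\mathcal X$, $T$, $V_f$, $V_\alpha$ and $\alpha_{\min}$.

Put $\Psi_1=\sqrt T(V_fV_\alpha)^{1/4}$ and $\Psi_2(a)=a^{1/5}T^{3/5}V_f^{2/5}$. The rate that we establish is $\mathcal R$, where

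$$\Psi(a)=\sqrt{T(a+V_f)}+\min\{\Psi_1,\Psi_2(a)\},\qquad \mathcal R=\min\Big\{T,\frac{\Psi(\alpha_{\min})}{\alpha_{\min}}\Big\}.\tag{2}$$

## III. First-Order Case

This section shows what no learner can avoid, even with gradients.

**Theorem 1.** Let $\alpha_{\min}\le1/5$.

1. Every first-order learner has $\mathbb E\,\mathrm{DR}(T)\ge c\mathcal R$ on some instance with $d\le3$. The same bound holds with $C$-Lipschitz costs on a set of diameter at most $C$, in dimension $d\le C\log T$.
2. Every first-order learner that never repeats a label has $\mathbb E\,\mathrm{DR}(T)\ge c\min\{T,\;T^{2/3}V_f^{1/3}\alpha_{\min}^{-2/3}\}$ on some instance with $d=1$.

*Proof.* Write $a=\alpha_{\min}$ and let $\xi$ be uniform on $[0,1)$. It suffices to bound the average regret over a random instance.

*Step 1: one hidden bit.* Let $\mathcal X=[0,1]$, $\alpha_t=a$, $\beta\le a/2$, and let $\zeta$ be a fair bit. On fixed disjoint events of probabilities $(a-\beta)/2$, $(a-\beta)/2$ and $\beta$, let the cost be $x$, $1-x$ and $|x-\zeta|$, respectively. Elsewhere the cost is zero. The regret of $x$ is then $\beta|x-\zeta|/a$.

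The laws of the entire sample function under the two values of $\zeta$ have Kullback–Leibler divergence $\beta\ln\frac{a+\beta}{a-\beta}\le4\beta^2/a$. By Pinsker's inequality, a decision based on at most $a/(8\beta^2)$ seeds has $\mathbb E|x-\zeta|\ge1/4$. Any learner uses at most $T$ seeds. Taking $\beta=\min\{a/2,\sqrt{a/(8T)}\}$ gives

$$a\,\mathbb E\,\mathrm{DR}(T)\ge c\min\{aT,\sqrt{aT}\}.\tag{3}$$

For part 2, assume $V_f>0$ and use the batching argument of [3]. Take $\beta=\min\{a/4,(aV_f/(16T))^{1/3}\}$ and redraw $\zeta$ every $\lfloor a/(8\beta^2)\rfloor$ rounds. The variation is at most $16\beta^3T/a\le V_f$. Without reuse, earlier batches are independent of the current bit and seeds. Each round therefore costs at least $\beta/(4a)$, which proves part 2.

*Step 2: one hidden bit for each risk level.* Fix $\beta>0$ and an integer $m\ge1$ with $p:=12\beta m^2\le a$. Let

$$\mathcal X=\operatorname{conv}\{(k/m,k^2/m^2):1\le k\le m\}\times[0,1],$$

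and write $x=(s,q,y)$. Choose affine functions $\varphi_i$ on the first factor such that

$$\varphi_i(\text{vertex }i)=0,\qquad 3\le\varphi_i(\text{vertex }k)\le12(k-i)^2\quad(k\ne i).\tag{4}$$

One choice is $\varphi_i=3(m^2q-2ims+i^2)$. For the Lipschitz version, append to vertex $k$ a unit vector $v_k$, with $\langle v_i,v_k\rangle\le1/2$ for $i\ne k$. Such vectors exist in dimension $C\log(2m)$ by the Gilbert–Varshamov bound. Then take $\varphi_i=6(1-\langle v_i,v\rangle)$, where $v$ denotes the appended coordinates.

If $\varphi_i(x)\le1$, every convex representation gives vertex $i$ weight at least $2/3$. Thus this holds for at most one $i$, which we call *active* at $x$.

Draw independent fair bits $\zeta_i$ and independent uniform arcs $I_i$ of length $\beta$ in the circle $[1/2,1)$. Put $\psi_i(x)=[\,|y-\zeta_i|-\varphi_i(x)]_+$ and

$$4J(x,\xi)=\begin{cases}2+s,&\xi<a,\\ 2+q,&a\le\xi<a+p,\\ 2-s+\sum_i\mathbf 1\{\xi\in I_i\}\psi_i(x),&\text{otherwise.}\end{cases}$$

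The function $\psi_i$ vanishes near $x$ unless $i$ is active, so Assumption 1 holds.

Consider the level $\alpha^{(i)}=2a+p+2pi/m\in[2a,5a]$. The cost is at least $(2-s)/4$ and exceeds this value with probability at most $a+p+\beta\le\alpha^{(i)}$. Hence $\nu=(2-s)/4$ is optimal in (1), and

$$4\alpha^{(i)}\big(C_t(x)-\min C_t\big)=\frac p{m^2}(m^2q-2ims+i^2)+\beta\sum_k\psi_k(x)\ge\beta(\varphi_i+\psi_i)\ge\beta|y-\zeta_i|.\tag{5}$$

The minimum is attained at vertex $i$ with $y=\zeta_i$, and the first inequality uses (4).

Let $\ell=\lfloor1/(32\beta)\rfloor\ge1$. An epoch presents $\alpha^{(1)},\dots,\alpha^{(m)}$ for $\ell$ rounds each. All bits and arcs are redrawn between epochs, and everything is frozen after the last complete epoch. An epoch uses at most $\beta/2$ of $V_f$. It uses at most $4p$ of $V_\alpha$, and none if $m=1$. The construction is therefore admissible, and complete epochs cover at least half the horizon, provided that

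$$\beta m^2\le ca,\qquad\beta^2T\le cmV_f,\qquad(m=1\ \text{ or }\ \beta^2mT\le cV_\alpha),\qquad m\le\beta T.\tag{6}$$

Within an epoch, say that an evaluation *tests* $i$ if $i$ is active, and *hits* $i$ if its seed also lies in $I_i$. Until the first hit, play agrees with play on the instance with $\psi_i$ removed in this epoch. That play is independent of $(I_i,\zeta_i)$.

Consequently, the first $4\ell$ tests of $i$ contain a hit with probability at most $8\ell\beta\le1/4$. At most $m/4$ indices are tested more than $4\ell$ times. In expectation, at least $m/2$ indices are therefore never hit. Before a hit, $|y-\zeta_i|$ has conditional mean $1/2$. By (5),

$$a\,\mathbb E\,\mathrm{DR}(T)\ge c\beta T.\tag{7}$$

*Step 3: parameters.* We use $\beta=c'F/T$, with $c'$ a small constant, for two choices of $F$.

- Take $F=\min\{aT,\sqrt{TV_f}\}$ and $m=1$.
- Take $F=\min\{aT,\Psi_1,\Psi_2(a)\}$ and $m=\lceil F^2/(TV_f)\rceil$. This choice is needed only when $F>\sqrt{TV_f}>0$, so $m\le2F^2/(TV_f)$.

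The first three conditions of (6) hold in both cases, since $\Psi_1^4=T^2V_fV_\alpha$ and $\Psi_2(a)^5=aT^3V_f^2$. If the fourth holds, (7) gives $a\,\mathbb E\,\mathrm{DR}(T)\ge cF$.

If the fourth fails, then $(\beta T)^3<\beta m^2T\le aT$. Together with $F\le aT$, this gives $F\le C\min\{aT,\sqrt{aT}\}$, so (3) yields the same conclusion. The largest of the bounds from (3) and the two choices of $F$ is at least $ca\mathcal R$. ∎

## IV. Zeroth-Order Case

This section attains $\mathcal R$ with one function value per round. We first normalize the problem.

If $\mathcal R=T$ there is nothing to prove, so assume $\mathcal R<T$. Then $\alpha_{\min}T>1$. For each $a=2^k\alpha_{\min}\le1$, run a separate learner on the rounds with $\alpha_t\in[a,2a)$. There are at most $1+\log_2T$ such classes, and passing to a subsequence does not increase either variation. Fix one class and pad it to length $T$ by repeating its last round. Since $\Psi(a)/a$ is nonincreasing, it suffices to prove $\mathrm{DR}(T)\preceq\Psi/a$, where

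$$1\le\sqrt{aT}\le\Psi:=\Psi(a)\le aT.$$

Define the perturbed levels

$$\tilde\alpha_t=a+\frac aT\Big\lfloor\frac{T(\alpha_t-a)}a\Big\rfloor+\frac{a(t-1)}{T^2}\in[a,2a).$$

They are within $a/T$ of the true levels and at least $a/T^2$ apart. For $z=(x,\nu)\in K_0=\mathcal X\times[0,1]$, let

$$g_t(z,\xi)=[J_t(x,\xi)-\nu]_+\in[0,1],\qquad f_t(z)=\tilde\alpha_t\,\nu(z)+\mathbb Eg_t(z,\xi)\in[0,2].$$

Playing $z$ means playing its $x$-component. The observed cost then determines $g_t$.

We may assume that $\mathcal X$ is not a point, so $K_0$ has affine dimension $D\in[2,d+1]$. By John's theorem, choose affine coordinates with $\mathbb B\subset K_0\subset D\mathbb B$. Put $K=(1-1/T)K_0$ and $\Delta_t=f_t-\min_Kf_t$. On $K$, the subgradients of $g_t(\cdot,\xi)$ have norm at most $T$. Convexity gives $\min_Kf_t\le\inf_{K_0}f_t+2/T\le4a$. Hence, by (1),

$$a\big(C_t(x)-\inf C_t\big)\le\Delta_t(z)+4/T,\qquad\mathbb Eg_t(z,\xi)\le\Delta_t(z)+4a.\tag{8}$$

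### A. Zeroth-order algorithm

**Cells.** The first lemma groups rounds that have similar near-optimal decisions. Its $m^{-2}$ term comes from concavity of the optimal value in the risk level, as in piecewise linear approximation of convex functions [12].

**Lemma 1.** Let $m,B\le T$ be positive integers, with $m$ a power of two. There is a tree of nonempty sets of rounds, called cells, with depth at most $C\log T$. The root contains all rounds, and each internal cell is partitioned by at most three children. The cells containing $t$ are determined by $\alpha_1,\dots,\alpha_t$. There are at most $C(m+T/B)$ leaves, each with at most $B$ rounds. Each cell $\mathcal T$ has a number $\delta(\mathcal T)\ge0$ such that, for $s,t\in\mathcal T$ and $y\in K$,

$$\mathbb E|g_s(y,\xi)-g_t(y,\xi)|\le\delta(\mathcal T),\qquad\Delta_s(y)\le2\Delta_t(y)+\delta(\mathcal T).\tag{9}$$

Moreover,

$$\sum_{\mathcal T}\delta(\mathcal T)\le C\log T\,\Big(a+mV_f+\min\Big\{\frac{V_\alpha}m,\frac{aT}{m^2B}\Big\}\Big).\tag{10}$$

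The learner does not need to know the numbers $\delta(\mathcal T)$.

**Search.** Each leaf uses a derivative-free ellipsoid method in the tradition of [13], [14]. The version below is not told the size $\rho$ of its errors.

**Lemma 2.** There are polynomial quantities $Q,P\ge1$ and $1/\theta\ge2$ with the following property. Given $\epsilon\in[1/T,1]$, a deterministic search queries a list $W$ of at most $Q$ points of $K$ and receives responses $\hat f(w)\in[0,2]$. Suppose that, for some $t$ and some $\rho\ge\epsilon$,

$$|\hat f(w)-f_t(w)|\le\theta\Delta_t(w)+\rho\qquad(w\in W).\tag{11}$$

Then $W$ contains points $o\pm q_1,\dots,o\pm q_D$, with the $q_i$ linearly independent, at which $\Delta_t\le P\rho$. Furthermore,

$$\{y\in K:\Delta_t(y)\le\rho\}\subset\Big\{o+\sum_is_iq_i:\|s\|_1\le P\Big\}.$$

**Models.** After a search, set $b=\min_W\hat f$. Using inverse-gap weights (compare [15]) normalized to sum to one, define

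$$\lambda_w\propto\frac1{\epsilon+\hat f(w)-b},\qquad z_0=\sum_w\lambda_ww,\qquad z_w=z_0+\lambda_w(w-z_0).\tag{12}$$

Let $\mu(y)$ be the solution of least Euclidean norm of $\sum_w\mu_w(z_w-z_0)=y-z_0$. It is affine in $y$. It exists by Lemma 2, because (11) always holds with $\rho=2$.

To model a seed, play $z_0$ and every $z_w$ with that seed. If the resulting values of $g$ are $G_0$ and $G_w$, store the function

$$A(y)=\operatorname{clip}_{[0,1]}\Big(G_0+\sum_w\mu_w(y)(G_w-G_0)\Big).\tag{13}$$

**Blocks and tables.** Let $C_0$ be a large absolute constant and $\iota=\lceil C_0QD\log(T/\gamma)\rceil$. The base size $n_0$ is a polynomial power of two, fixed below. Put $N_*=n_02^{\lceil\log_2T\rceil}$ and $\mathcal N=\{n_0,2n_0,4n_0,\dots,N_*\}$.

Each leaf runs *blocks* of sizes $n=n_0,2n_0,4n_0,\dots$ on its own rounds, pausing during the rounds of other leaves. A block of size $n$ has target accuracy $\epsilon=n_0/n$ and lasts between $n$ and a polynomial multiple of $n$ rounds, unless its leaf ends first. Since a leaf has at most $B$ rounds, every block that starts has $1/\epsilon\le B$.

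For every cell $\mathcal T$ and every $N\in\mathcal N$ there is a *table* $(\mathcal T,N)$. A *slot* for this table consists of $Q+1$ rounds of one leaf. It draws a label uniformly from $\{1,\dots,N\}$ and models that seed by (13). The table *closes* when $\iota N$ of its slots have finished. Its entry for label $i$ is the model from the earliest-starting of these $\iota N$ slots that drew $i$, or zero if there is none. Other slots are ignored.

**Responses.** When a block of size $n$ starts, it selects a table for each $N\in\mathcal N$ with $N\ge n$. It takes the deepest cell containing the block whose table of size $N$ is closed. If there is no such cell, it takes a *zero table*, all of whose entries vanish. Denote the selected entries by $A_i^N$ and set

$$M(y)=\frac1{N_*}\sum_{i\le N_*}A_i^{N_*}(y)+\sum_{N\in\mathcal N,\ n\le N<N_*}\ \frac1N\sum_{i\le N}\big(A_i^N(y)-A_i^{2N}(y)\big).$$

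Let $t_0$ be the first round of the leaf, and let $b'$ be the smallest response in the leaf's preceding block. To answer a query $y$, play it repeatedly with independent uniform labels $i\le n$. Each play gives a residual $X=g_t(y,\xi^i)-A_i^n(y)$. After $k$ plays, compute

$$\hat F_k=\tilde\alpha_{t_0}\nu(y)+M(y)+\frac1k\sum_{s\le k}X_s,\qquad L_k=\frac{C_0}k\sqrt{\iota\Big(\iota+\sum_{s\le k}|X_s|\Big)}.\tag{14}$$

Stop when $L_k\le\frac\theta8(\hat F_k-b')$ or $k=n$, and return $\operatorname{clip}_{[0,2]}\hat F_k$.

> **Algorithm 1: Risk-averse learning with reusable seeds**
>
> In each round, find its leaf and advance that leaf's current block by one play. A block of size $n$ proceeds as follows.
>
> 1. Select tables and run the search of Lemma 2 with $\epsilon=n_0/n$, answering queries by (14). In the first block of a leaf, answer every query by $0$ without playing.
> 2. Form (12). Play $z_0$ until the block has used $Qn$ rounds.
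> 3. For every cell $\mathcal T$ containing the leaf and every $N\in\mathcal N$, run $\iota n$ slots for $(\mathcal T,N)$. Fill spare rounds in a slot by playing $z_0$.

The rounds occupied by each block and slot depend only on the risk levels, and so do the closing times of the tables. They are therefore deterministic.

### B. Regret analysis

The next lemma is where convexity of each sample cost is used.

**Lemma 3.** There is a polynomial $P_1\ge1$ such that the following hold whenever a completed search satisfies (11) with $\rho\ge\epsilon$.

1. We have $-\rho\le b-\min_Kf_t\le P_1\rho$, and $\Delta_t\le P_1\rho$ at $z_0$ and at every $z_w$.
2. For $y\in K$, we have $\|\mu(y)\|_1\le P_1(\Delta_t(y)+\rho)/\epsilon$.
3. Hold the points (12) fixed and build $A$ from an independent seed $\xi$, in rounds $s$ with $\sup_K\mathbb E|g_s-g_t|\le\rho$. Then, for $y\in K$,
$$\mathbb E|A(y)-g_t(y,\xi)|\le P_1\frac\rho\epsilon\big(\Delta_t(y)+\rho\big).$$

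For a block $j$, write $n_j$ and $\epsilon_j$ for its size and target accuracy. Let $t_j$ be the first round of its leaf and $\delta_j$ the value of $\delta$ on that leaf. Let $\rho_j$ be the smallest $\rho\ge\epsilon_j+\delta_j$ for which the responses actually given in the block satisfy (11) with $t=t_j$. Define

$$R_j=\rho_j/\epsilon_j\ge1,\qquad Y(\mathcal T)=B\delta(\mathcal T)+\sum_{j\subset\mathcal T}R_j.$$

The *weight* of table $(\mathcal T,N)$ is $Y(\mathcal T)$. A zero table has weight $\sqrt{aT}$.

Let $H=\lceil C\log T\rceil$ bound the number of cells containing a round, the number of blocks in a leaf, and $|\mathcal N|$. Set $P_2=C_1P_1\iota^4$ and $\eta=\theta/(C_1H^2)$, where $C_1$ is an absolute constant chosen large after $C_0$. Let $n_0$ be the least power of two above $(P_2H/\eta)^2$. We may assume $n_0\le T$, since otherwise $\mathrm{DR}(T)\le T\le n_0\mathcal R$.

**Lemma 4.** With probability at least $1-\gamma/2$, the following holds for all closed tables $(\mathcal T,N)$, all $t\in\mathcal T$ and all $y\in K$. Let $Y$ be the table's weight and $r_i=A_i(y)-g_t(y,\xi^i)$. Let $\chi_i=-1$ for $i\le N/2$ and $\chi_i=1$ otherwise. Then

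$$\sum_{i\le N}|r_i|+\Big(\sum_{i\le N}\chi_ir_i\Big)^2\le P_2Y\big(N\Delta_t(y)+n_0Y\big).\tag{15}$$

The same holds for zero tables and every $t$. For zero tables, the right side also bounds $\big(\sum_{i\le N}g_t(y,\xi^i)-N\mathbb Eg_t(y,\xi)\big)^2$.

Call a block *later* if it is not the first in its leaf. For a later block $j$, let $j'$ be its predecessor and let $Y_{j,N}$ be the weights of its selected tables. Put

$$u_j=\delta_j+\frac{n_0\sqrt{aT}}{N_*}+\sum_{N\in\mathcal N,\ N\ge n_j}\frac{n_0Y_{j,N}}N\ \ge\ \epsilon_j.$$

**Lemma 5.** With probability at least $1-\gamma$, every later block satisfies

$$R_j\le1+2B\delta_j+\tfrac14R_{j'}+2\eta\,u_j/\epsilon_j.\tag{16}$$

On the same event, if a query $y$ of that block is played $k$ times, then $k\Delta_{t_j}(y)\preceq R_{j'}+u_j/\epsilon_j$.

An inaccurate block thus produces poor models, which affect other blocks. The proof of the main theorem shows that this feedback is a contraction.

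**Theorem 2.** Let Assumption 1 hold. In each class, take $B=\lceil T/\Psi\rceil$ and let $m$ be the largest power of two not exceeding

$$\min\big\{\Psi^2/(TV_f),\ \sqrt{aT/\Psi}\big\},$$

where the first entry is infinite if $V_f=0$. Then Algorithm 1, run with failure probability $\gamma/(1+\log_2T)$ per class, satisfies

$$\mathrm{DR}(T)\le\operatorname{poly}\big(d,\log(T/\gamma)\big)\cdot\mathcal R$$

with probability at least $1-\gamma$.

*Proof.* Work in one class, on the event of Lemma 5. Define

$$R=\sum_jR_j,\qquad\Phi=\#\{\text{leaves}\}+B\sum_{\mathcal T}\delta(\mathcal T)+\sqrt{aT}.$$

We first show that the later blocks selecting a given table of size $N$ have total size at most $6N$.

While a table $(\mathcal T',N)$ is open, the finished blocks in $\mathcal T'$ have total size less than $N$. Each later block has its own finished predecessor of half its size. The later blocks that start in $\mathcal T'$ while this table is open therefore have total size less than $2N$.

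If $\mathcal T$ is internal, a block selects $(\mathcal T,N)$ only while the table of size $N$ in its child of $\mathcal T$ is open. There are at most three children, which gives $6N$. If $\mathcal T$ is a leaf, its block sizes not exceeding $N$ sum to at most $2N$. A zero table is selected only while the corresponding table of the root is open. This proves the claim.

All later blocks together have size at most $2T\le2N_*$. Also, $\sum_{\mathcal T}Y(\mathcal T)\le\Phi+HR$. Since $1/\epsilon_j=n_j/n_0\le B$, the claim gives

$$\sum_{j\text{ later}}\frac{u_j}{\epsilon_j}\le CH^2(R+\Phi).\tag{17}$$

A first block has $R_j\le2+\delta_j$. Summing (16) over the later blocks now yields

$$R\le CH\Phi+\tfrac14R+C\eta H^2(R+\Phi).$$

The quantity $R$ is finite, and $C\eta H^2\le1/4$ by the choice of $C_1$. Hence $R\le CH\Phi$.

Each block makes at most $Q$ queries, whose cost is bounded by Lemma 5. Its other plays number at most a polynomial multiple of $1/\epsilon_j$, and each has $\Delta_{t_j}\le P_1\rho_j$ by Lemma 3. Let $z^{(t)}$ be the point played in round $t$. Using $\Delta_t\le2\Delta_{t_j}+\delta_j$, then (17) and Lemma 1, we obtain

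$$\sum_t\Delta_t(z^{(t)})\preceq\Phi\preceq\sqrt{aT}+m+\frac TB+B(a+mV_f)+\min\Big\{\frac{BV_\alpha}m,\frac{aT}{m^2}\Big\}.\tag{18}$$

We have $T/\Psi\le B\le2T/\Psi$ and $T(a+V_f)\le\Psi^2$. Thus $m$ is well defined, and every term before the minimum is at most $C\Psi$.

If $m\ge\frac12\sqrt{aT/\Psi}$, the minimum is at most $4\Psi$. Otherwise $m\ge\Psi^2/(2TV_f)$, and the minimum is at most

$$4\min\{\Psi_1^4/\Psi^3,\ \Psi_2(a)^5/\Psi^4\}\le4\Psi.$$

By (8), the regret of the class is $\preceq\Psi(a)/a\le\mathcal R$. Summing over the classes completes the proof. ∎

Table I compares the rates for fixed $\alpha_{\min}$, omitting polynomial factors. The last three rows assume $1\le V_f\le T$, and the entries from [1] assume $V_T\ge1$.

**Table I. Order of Regret**

| Regime | First-order [1], many samples per round | Zeroth-order [1], many samples per round | Minimax with reuse, one sample per round |
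|---|---|---|---|
| $V_f=0$ | $T^{2/3}V_\alpha^{1/3}$ | $T^{4/5}V_\alpha^{1/5}$ | $\sqrt T$ |
| $V_\alpha\le V_f$ | $T^{2/3}V_f^{1/3}$ | $T^{4/5}V_f^{1/5}$ | $\sqrt{TV_f}$ |
| $V_f\le V_\alpha\le T^{2/5}V_f^{3/5}$ | $T^{2/3}V_\alpha^{1/3}$ | $T^{4/5}V_\alpha^{1/5}$ | $\sqrt T(V_fV_\alpha)^{1/4}$ |
| $V_\alpha\ge T^{2/5}V_f^{3/5}$ | $T^{2/3}V_\alpha^{1/3}$ | $T^{4/5}V_\alpha^{1/5}$ | $T^{3/5}V_f^{2/5}$ |

**Remark 1.** The two variations do not simply add. The budget $V_\alpha$ enters (2) only through the product $V_fV_\alpha$, so a changing risk level affects the rate only when the costs also drift.

**Remark 2.** With $\alpha_t=1$, Theorem 2 gives regret $\preceq\sqrt{T(1+V_f)}$ for risk-neutral convex bandits. This is consistent with the lower bound of [3], whose budget controls only the mean costs. Under that weaker budget one may take $\xi=(\xi_1,\dots,\xi_T)$ with independent coordinates and let $J_t$ depend only on $\xi_t$. Reuse then has no value.

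**Remark 3.** The polynomial in Theorem 2 has large degree and has not been optimized, so the theorem is a statement about rates rather than practical performance. The instances of Theorem 1 do not satisfy the additional density assumption in the first-order analysis of [1]. For costs with a constant Lipschitz bound, our proof that the last term of $\Psi$ is necessary uses dimension of order $\log T$.

## V. Conclusion

We determined the minimax dynamic regret of CVaR learning with reusable seeds in the horizon, both variation budgets and the smallest risk level, up to factors polynomial in the dimension and $\log T$. Reuse lowers the cost of drift from $T^{2/3}V_f^{1/3}$ to $\sqrt{TV_f}$, and gradients do not improve the resulting rate. The sharp dimension dependence and adaptation to unknown budgets remain open.

## Appendix

*Proof of Lemma 1.* Choose $\tilde V\in[V_\alpha+2a,\,2V_\alpha+4a]$ with $\tilde V/a$ a power of two. It bounds the variation of $(\tilde\alpha_t)$. Define the increasing clock

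$$\tau_t=\frac{t-1}{2T}+\frac1{2\tilde V}\sum_{s=2}^t|\tilde\alpha_s-\tilde\alpha_{s-1}|\in[0,1).$$

A *window* of order $i$ consists of the rounds whose clock lies in one dyadic interval of length $2^{-i}$. It has at most $2^{1-i}T+1$ rounds. Its levels span a range of length at most $h_i=\min\{a,2^{1-i}\tilde V\}$. Note that $h_0=a$ and $h_i\in\{h_{i-1},h_{i-1}/2\}$. Let $S$ be the least power of two that is at least $\max\{1,T/(mB)\}$.

Each cell carries a window and an interval of levels. Start from all rounds and $[a,2a)$, and subdivide in three stages, discarding empty cells.

1. Bisect the interval $\log_2m$ times.
2. For $i=1,\dots,\log_2S$, bisect the window. Then bisect the interval if $h_i<h_{i-1}$, so that its length is $h_i/m$.
3. Make the first $B$ rounds of the cell a leaf child with the same window and interval. Divide the remaining rounds between two children by bisecting the interval, and repeat this stage in those children.

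The levels are $a/T^2$ apart, so the depth is at most $C\log T$. At each depth of stages 1 and 2, a window has at most $m+1$ cells. In stage 3, a window has at most $(2T/S+1)/B\le2m+1$ full leaves, and therefore at most $Cm$ cells in total. There are thus at most $CmS\le C(m+T/B)$ leaves.

Consider a cell with interval $I$. Let $V'$ be the function variation within its window, and let $t_0$ be the window's first round. For real $\alpha$, define

$$\phi(\alpha)=\min_K(\alpha\nu+\mathbb Eg_{t_0}),\qquad\Delta^\alpha=\alpha\nu+\mathbb Eg_{t_0}-\phi(\alpha)\ge0.$$

The function $\phi$ is concave with slopes in $[0,1]$. Hence $\mathfrak m=-\phi''$ is a positive measure of mass at most one. Let $3I$ be the concentric interval of triple length. For $\alpha,\alpha'\in I$,

$$\Delta^{\alpha'}\le\Delta^{\alpha'}+\Delta^{2\alpha-\alpha'}=2\Delta^\alpha+2\phi(\alpha)-\phi(\alpha')-\phi(2\alpha-\alpha')\le2\Delta^\alpha+|I|\,\mathfrak m(3I).$$

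Also, $|\Delta_t-\Delta^{\tilde\alpha_t}|\le2V'$ throughout the window. Therefore (9) holds with $\delta=6V'+|I|\,\mathfrak m(3I)$.

At each depth, the terms $6V'$ sum to at most $CmV_f$. For one window and one interval length, the intervals $3I$ overlap at most three times. The second terms therefore sum to at most $3a$ per depth in stage 1. In the other stages their sum per depth is at most

$$C\max_{i\le\log_2S}\frac{2^ih_i}m\le\frac{C\min\{aS,\tilde V\}}m.$$

Using $S\le1+2T/(mB)$ proves (10). ∎

*Proof of Lemma 2.* We use the shallow-cut lemma [16, Sec. 3.3]: for $D\ge2$ and a unit vector $e$, the set $\{y\in\mathbb B:\langle e,y\rangle\le1/(2D)\}$ lies in an explicit ellipsoid of volume at most $\exp(-1/(20D))\operatorname{vol}\mathbb B$. Passing to this ellipsoid is a *cut in direction $e$*.

For a large absolute constant $C_2$, set

$$\Lambda=1+\ln(2T),\quad r=\frac1{8D\sqrt\Lambda},\quad\sigma=\frac r{C_2\sqrt D\Lambda},\quad\theta=\sigma^3,\quad P=\sigma^{-4}.$$

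Start with the ellipsoid $D\mathbb B$ and perform at most $1+\lceil20D^2\ln(4DT)\rceil$ iterations. In coordinates where the current ellipsoid is $\mathbb B$, an iteration is as follows.

1. Query $0$ and all $\pm re_i$. Let the smallest response be $b_0$ and the largest $b_0+\omega$. If $\omega\le\epsilon$, stop.
2. Give a queried point $p$ the score $(\hat f(p)-b_0)\exp(-\|p\|^2/r^2)$. Start at a point with the largest response. Query the neighbors $p\pm\sigma re_i$, and move to one whose score exceeds the current score by a factor greater than $\exp(\sigma^2)$. Repeat until there is no such neighbor.
3. If the final point is $p=0$, stop. Otherwise cut in direction $p/\|p\|$.

If a point about to be queried lies outside $K$, end the iteration instead with a cut in a direction separating that point from $K$.

Scores start at $\omega/\mathrm e\ge1/(\mathrm eT)$ or more and never exceed $2\exp(-\|p\|^2/r^2)$. There are therefore at most $\Lambda/\sigma^2$ moves, and $\|p\|\le r\sqrt\Lambda$ throughout. This gives a polynomial $Q$. All points considered have norm at most $1/(2D)$, so separation cuts lose no point of $K$.

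Assume (11), drop the index $t$, and let $f^*=\min_Kf$ and $S_\rho=\{\Delta\le\rho\}$. Since $\Delta\le2$ and $K\supset\frac12\mathbb B$ in the original coordinates, convexity shows that $S_\rho$ contains a ball of radius $1/(4T)$. By the volume bound, there is a first iteration that stops or loses a point of $S_\rho$. It does not end with a separation cut, and its ellipsoid contains $S_\rho$. We work in the coordinates of this iteration.

Let $\bar\Delta$ be the largest value of $\Delta$ at the $2D+1$ points of step 1. The oscillation of $f$ on these points is at most $\omega'=\omega+2\theta\bar\Delta+2\rho$. A subgradient at $0$ thus has norm at most $\sqrt D\omega'/r$. A minimizer lies in $\mathbb B$, so $\bar\Delta\le2\sqrt D\omega'/r$. Rearranging gives

$$\bar\Delta\le4\sqrt D(\omega+2\rho)/r.\tag{19}$$

If $\omega\le\sigma^{-3}\rho$, then $\bar\Delta\le P\rho$, and the lemma holds with $o=0$ and $q_i=re_i$.

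Suppose instead that $\omega>\sigma^{-3}\rho$. Step 1 does not stop. Let $p$ be the final point of step 2 and put $h=\hat f(p)-b_0\ge\omega/\mathrm e$. The stopping condition in step 2 gives

$$\hat f(p\pm\sigma re_i)-b_0\le h\exp(\pm2\sigma p_i/r+2\sigma^2)\le h(1\pm2\sigma p_i/r+C\sigma^2\Lambda)\le2h.$$

We have $b_0\le f^*+2\bar\Delta+\rho$. By (11) and (19), it follows that $\Delta\le C\sqrt Dh/r$ at $p$, at its neighbors and at the points of step 1. The responses at all these points therefore have error at most $\sigma^2h$. Consequently,

$$f(p\pm\sigma re_i)-f(p)\le h(\pm2\sigma p_i/r+C\sigma^2\Lambda).$$

Every subgradient $v$ at $p$ then satisfies $\|v-2hp/r^2\|\le C\sqrt D\sigma\Lambda h/r\le h/8$. For $y\in K\cap\mathbb B$ with $\langle p,y-p\rangle\ge0$, we obtain

$$f(y)\ge f(p)-h/4\ge f^*+h/2>f^*+\rho.$$

Thus $S_\rho\subset\{y:\langle p,y-p\rangle<0\}$. This forces $p\ne0$ and shows that the cut preserves $S_\rho$, contradicting the choice of the iteration. ∎

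*Proof of Lemma 3.* Drop the index $t$. By (11) and Lemma 2, $-\rho\le b-f^*\le3P\rho$. Hence $\Delta(w)\le2(\hat f(w)-b)+8P\rho$ on $W$. The sum $\sum_w\epsilon/(\epsilon+\hat f(w)-b)$ lies in $[1,Q]$, so

$$\kappa:=\sum_w\lambda_w\Delta(w)\le2Q\epsilon+8P\rho.$$

Convexity gives $\Delta(z_0)\le\kappa$ and $\Delta(z_w)\le2\kappa$. This proves part 1.

Let $z^*$ minimize $f$. For $y\in K$, both $z^*$ and $z^*+\frac\rho{\rho+\Delta(y)}(y-z^*)$ lie in $\{\Delta\le\rho\}$. Apply Lemma 2 to these points, and do the same with $z_0$ in place of $y$. This gives

$$y-z_0=\sum_is_iq_i,\qquad\|s\|_1\le2P(2\rho+\kappa+\Delta(y))/\rho.$$

At $w^\pm=o\pm q_i$ we have $\hat f(w^\pm)-b\le4P\rho$, so $\lambda_{w^\pm}\ge\epsilon/(5PQ\rho)$. Moreover,

$$2q_i=\frac{z_{w^+}-z_0}{\lambda_{w^+}}-\frac{z_{w^-}-z_0}{\lambda_{w^-}}.$$

The system defining $\mu(y)$ therefore has a solution of $\ell_1$ norm at most $10P^2Q(2\rho+\kappa+\Delta(y))/\epsilon$. The solution of least Euclidean norm has $\ell_1$ norm at most $\sqrt Q$ times this bound. This proves part 2.

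For part 3, first suppose that all evaluations use $g=g_t$. Let $v_\xi$ be the least-norm subgradient of $g(\cdot,\xi)$ at $z_0$, and define

$$\Gamma_\xi(y)=g(y,\xi)-g(z_0,\xi)-\langle v_\xi,y-z_0\rangle\ge0.$$

Before clipping, $g(y,\xi)-A(y)=\Gamma_\xi(y)-\sum_w\mu_w(y)\Gamma_\xi(z_w)$. Since $\nu$ is affine, there is a subgradient $v$ of $f$ at $z_0$ with $\mathbb E\Gamma_\xi(y)=f(y)-f(z_0)-\langle v,y-z_0\rangle$. Convexity of $\Gamma_\xi$ gives

$$\sum_w\mathbb E\Gamma_\xi(z_w)\le\sum_w\lambda_w\mathbb E\Gamma_\xi(w)=\sum_w\lambda_wf(w)-f(z_0)\le\kappa.$$

The numbers $\langle v,z_w-z_0\rangle$ sum to zero and are at most $\lambda_w\Delta(w)$. Their absolute values thus sum to at most $2\kappa$, so $\mathbb E\Gamma_\xi(y)\le\Delta(y)+2\kappa\|\mu(y)\|_\infty$. The expected absolute error is therefore at most $\Delta(y)+3\kappa\|\mu(y)\|_\infty$.

Using the actual evaluation rounds adds at most $(1+2\|\mu(y)\|_1)\rho$, and clipping cannot increase the error. Part 2 completes the proof, after enlarging $P_1$. ∎

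The remaining proofs use a standard consequence of Freedman's inequality [17]. Let $X_1,\dots,X_k\in[-1,1]$ be adapted, and put $v=\sum_s\mathbb E_{s-1}|X_s|$. Outside an event of probability at most $C\log(2k)\exp(-\iota)$,

$$\Big|\sum_s(X_s-\mathbb E_{s-1}X_s)\Big|\le C\sqrt{\iota(v+\iota)},\qquad\frac1C\le\frac{\iota+\sum_s|X_s|}{\iota+v}\le C.\tag{20}$$

To obtain this, apply the inequality to $X_s$ and to $|X_s|$, with a union bound over dyadic upper bounds for $v$.

*Proof of Lemma 4.* Fix a table that closes. Number its $\iota N$ slots by starting time, and let $i_k$ be the label drawn in slot $k$. These labels are independent, uniform, and independent of the seeds. They cover $\{1,\dots,N\}$ except with probability at most $N\exp(-\iota)$.

Let $U_k$ be the set of labels not among $i_1,\dots,i_{k-1}$. Given its size, $U_k$ is a uniform subset. Hoeffding's inequality for sampling without replacement [18] gives $|\sum_{i\in U_k}\chi_i|\le C\sqrt{\iota N}$, except with probability at most $2\exp(-\iota)$.

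Fix $t$. Regard the points (12), the coefficient vector $\mu$ and the point $y$ as a free parameter $\pi$. Let $r_k(\pi,\xi)\in[-1,1]$ be the value of $A(y)-g_t(y,\xi)$ that the rounds of slot $k$ would produce with seed $\xi$. Put $E_k(\pi)=\mathbb E|r_k(\pi,\xi)|$.

Condition on the labels and apply (20) to the independent seeds. Using the bound on $\sum_{i\in U_k}\chi_i$ and $|\mathbb Er_k|\le\sqrt{E_k}$, we get

$$\Big|\sum_{i\in U_k}\chi_ir_k(\pi,\xi^i)\Big|\le C\sqrt{\iota(NE_k(\pi)+\iota)},\qquad\sum_{i\le N}|r_k(\pi,\xi^i)|\le C(NE_k(\pi)+\iota).\tag{21}$$

These bounds can be made uniform in $\pi$. Part 2 of Lemma 3 with $\rho=2$ gives $\|\mu\|_1\le4P_1T$ always. Thus $\pi$ ranges over a set of dimension at most $CQD$ and diameter at most $T^C$, on which $r_k$ is $T^C$-Lipschitz. A sufficiently fine net has $\exp(CQD\log T)$ points. There are at most $T^C$ choices of table, slot and round. By the choice of $\iota$, coverage and (21) hold for all of them with probability at least $1-\gamma/6$. In particular, (21) holds for the parameter $\pi_k$ that the algorithm actually uses, although it depends on the seeds.

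Now fix $y$, and use the filtration that contains all seeds and the history before each label is drawn. The parameter $\pi_k$ is known before $i_k$ is drawn. Set

$$X_k=\mathbf 1\{i_k\in U_k\}\,\chi_{i_k}\,r_k(\pi_k,\xi^{i_k}),\qquad\Sigma=\sum_kE_k(\pi_k).$$

On the coverage event, $\sum_kX_k=\sum_i\chi_ir_i$ and $\sum_k|X_k|=\sum_i|r_i|$. By (21) and the Cauchy–Schwarz inequality,

$$\sum_k|\mathbb E_{k-1}X_k|\le C\iota\sqrt{\Sigma+\iota^2},\qquad\sum_k\mathbb E_{k-1}|X_k|\le C(\Sigma+\iota^2).$$

A second application of (20) bounds the left side of (15) by $C\iota^2(\Sigma+\iota^2)$.

If slot $k$ belongs to block $l$, then Lemma 3 and (9) give

$$E_k(\pi_k)\le CP_1R_l\big(\Delta_t(y)+\delta(\mathcal T)+\rho_l\big).$$

That block supplies at most $\iota\min\{n_l,N\}$ slots. Since $n_l\le n_0B$ and $n_l\rho_l=n_0R_l$,

$$\Sigma\le CP_1\iota\sum_{l\subset\mathcal T}R_l\big(N\Delta_t(y)+n_0B\delta(\mathcal T)+n_0R_l\big)\le CP_1\iota\,Y\big(N\Delta_t(y)+n_0Y\big).$$

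This proves (15) at a fixed $y$. The affine map $\mu$ is bounded by $4P_1T$ on $\frac12\mathbb B$, so all models are $T^C$-Lipschitz. Another net and union bound give (15) for all tables, $t$ and $y$, with further failure probability at most $\gamma/6$.

For a zero table, apply (20) on a net directly to the independent variables $g_t(y,\xi^i)$, with and without the signs $\chi_i$. The quantities in question are at most $C\iota(N\mathbb Eg_t(y,\xi)+\iota)$, except with total probability $\gamma/6$. The claim follows from (8) and $Na\le2n_0aT$. ∎

*Proof of Lemma 5.* Fix a query $y$ in a later block $j$. Write $n=n_j$, $\epsilon=\epsilon_j$, $u=u_j$, $f=f_{t_j}$ and $\Delta=\Delta_{t_j}(y)$. For a play in round $t$, put $r_i^N=A_i^N(y)-g_t(y,\xi^i)$. Conditionally on all seeds and the past, telescoping gives

$$M(y)+\mathbb EX=\frac1{N_*}\sum_{i\le N_*}g_t(y,\xi^i)+\sum_{N\in\mathcal N,\ N>n}\ \frac1N\sum_{i\le N}\chi_ir_i^N,$$

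where each inner sum uses the signs for its own $N$.

On the event of Lemma 4, each term of the outer sum has absolute value at most $\sqrt{P_2/n_0}\,(\Delta_t(y)+u)$. The same bound applies to the deviation of the first average from $\mathbb Eg_t(y,\xi)$. By (9) and the choice of $n_0$,

$$\big|\tilde\alpha_{t_j}\nu(y)+M(y)+\mathbb EX-f(y)\big|\le\beta:=\eta(\Delta+u)+\delta_j.$$

The first term of (15), with $N=n$, also gives $\mathbb E|X|\le\bar E:=2P_2(u/\epsilon)(\Delta+u)$.

Apply (20) to every query and every $k$. With further failure probability at most $\gamma/2$,

$$|\hat F_k-f(y)|\le L_k+\beta,\qquad L_k\le\frac Ck\sqrt{\iota(k\bar E+\iota)}.\tag{22}$$

If the query stops at $k=n$, then $L_n\le\eta(\Delta+u)\le\beta$, because $n\epsilon=n_0$ and $u\ge\epsilon$. Otherwise, the stopping rule and $b'\ge\min f-\rho_{j'}$ give $L_k\le\frac\theta8(\Delta+\rho_{j'}+L_k+\beta)$. In both cases the response has error at most

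$$\tfrac\theta4(\Delta+\rho_{j'})+2\beta\le\theta\Delta+\tfrac\theta4\rho_{j'}+2\eta u+2\delta_j.$$

Hence $\rho_j\le\epsilon+2\delta_j+\theta\rho_{j'}/4+2\eta u$. Dividing by $\epsilon=\epsilon_{j'}/2\ge1/B$ proves (16).

It remains to bound the cost of the query. If $\Delta\le8(u+P_1\rho_{j'})$, then

$$k\Delta\le n\Delta\le8n_0(u/\epsilon+2P_1R_{j'}).$$

Otherwise, Lemma 3 and (22) give $\hat F_{k'}-b'\ge\Delta/2-L_{k'}$ for every $k'$. Whenever the stopping test fails, it follows that $L_{k'}\ge\theta\Delta/32$. By (22),

$$k'\Delta\le C\iota\theta^{-2}(1+\bar E/\Delta)\preceq u/\epsilon.$$

Take $k'=k-1$ if $k>1$, and add at most $2$ for the last play. This argument also covers a query interrupted by the end of its leaf. ∎
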